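# No Prior Required: Competitive Contract Design for Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator of collaborative machine learning (CML) can attract data by giving better models to parties who contribute more. Existing optimal contracts require her to know the learning curve, the parties' valuations and the distribution of their costs. We show that she can do without all three. Each party may have its own private concave valuation and private convex cost function. Under a diminishing-returns condition met by power-law learning curves, one parameter-free mechanism collects a constant fraction of the data raised by the best menu in hindsight, for every population. A second mechanism collects a $1-\varepsilon$ fraction whenever no party supplies a large share of the optimum. In every run, both mechanisms make truth-telling dominant, leave nobody worse off than training alone, and promise only models that the collected data can train. When costs are drawn from a prior, the guarantees extend to comparisons with every Bayesian mechanism. We also show that concavity alone permits no constant guarantee.

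## 1 Introduction

A coordinator who pays with models must produce her currency from the contributions that it is meant to buy. Karimireddy, Guo and Jordan (2022) found the data-maximizing way to do so when costs are known. Wang, Wu, Liu and Low (2025) treated private costs and reduced the choice of a menu to a convex program. Their program takes the learning curve, a common valuation and a multinomial prior over linear costs as inputs. Their open issues include unknown learning curves, private measures of model performance, other cost structures and the dependence on that prior.

These issues lead to one question: *can a coordinator who knows nothing about the parties do nearly as well as one who knows the whole population?*

With money, the standard approach is to learn prices on a sample and offer them to everyone else. Models raise two obstacles. First, a type is now a pair of functions, and a good menu may need many options. Second, a menu can be honored only if enough parties take it up, while withdrawing options after a shortfall can destroy truthfulness. We overcome both and make the following contributions:

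- We give a parameter-free mechanism that is *constant-competitive for every population size* (Theorem 1).
- We give a mechanism that is *nearly optimal* once no party supplies more than a polynomially small share of the optimum (Theorem 2).
- In the setting of Wang et al., we show that these mechanisms *compete with all Bayesian mechanisms*, uniformly over the prior (Theorem 3).
- We show that *some diminishing-returns condition or safety margin is necessary* (Theorem 4).

## 2 Problem Setup

**Collaborative Machine Learning.** There are $N$ parties, whose data are interchangeable and verifiable. An *option* $(q,m)$ asks a party for $m$ units of data and returns a model trained on $q$ units of the pool. Party $i$ has utility
$$u_i(q,m)=v_i(q)-C_i(m).$$
Both functions are private, continuous and zero at zero. The valuation $v_i$ is nondecreasing and concave, with $v_i'(q)\to0$ as $q\to\infty$. The cost $C_i$ is strictly increasing and convex. Derivatives are right derivatives. The learning curve is absorbed into $v_i$, so the coordinator need not know it.

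The reservation utility is $\bar u_i=\max_m u_i(m,m)$. A maximizer $(m,m)$ is a *stand-alone option*.

**Admissible Mechanisms.** A mechanism maps reported pairs $(v_i,C_i)$ and its own coins to options $(q_i,m_i)$. It is *admissible* if the following hold for every outcome of the coins and all reports:

1. A truthful report maximizes a party's utility.
2. A truthful party obtains at least $\bar u_i$.
3. The budget constraint $\max_i q_i\le\sum_i m_i$ is met.

**The Benchmark.** A *contract* assigns options to a set $P$ of parties such that
$$u_i(q_i,m_i)\ge\max\{\bar u_i,\ u_i(q_j,m_j)\}\qquad\forall i,j\in P.$$
Its *total* is $S=\sum_{i\in P}m_i$. It is *feasible* if $\max_i q_i\le S$, and it has *margin* $\varepsilon$ if $(1+\varepsilon)\max_i q_i\le S$.

Let $\mathrm{OPT}$ be the supremum of the totals of feasible contracts. It bounds what a coordinator can raise with a common menu chosen after seeing the population. A multiplicative guarantee on data implies the same guarantee on every nonnegative, increasing, concave accuracy function.

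**Diminishing Returns.** For $\rho\in(0,1)$, a function $v$ is *$\rho$-curved above $q_0$* if $q^\rho v'(q)$ is nonincreasing for $q>q_0$. For example, $q^{1-\rho}$ is $\rho$-curved above $0$. Both $\log(1+q)$ and $1-(1+q)^{-\alpha}$ are $\frac12$-curved above $1$. The property survives composition with an outer concave increasing function. A curved learning curve therefore makes every concave valuation of accuracy curved.

## 3 Contracting without a Prior

We use two building blocks. All proofs are deferred to Appendix A.

**The Serial Rule.** This is serial cost sharing (Moulin and Shenker 1992; Moulin 1994) with data as the currency. A common quality $q$ rises from zero. While $k$ parties are active, each one's contribution $x$ rises at rate $1/k$. Whenever an active party has $v_i'(q)\le C_i'(x)/k$, the lowest-indexed such party leaves with the option $(q,x)$. We write $s(A)$ for the final quality when the rule is run on a group $A$.

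**Proposition 1.** *The serial rule is admissible and collects $s(A)$. If party $i$ contributes $x_i$ and leaves while $k_i$ parties are active, then $v_i'(s(A))\le C_i'(x_i)/k_i$.*

The serial rule alone is far from optimal. With $v_i(q)=\sqrt q/(1+\sqrt q)$ and $C_i(m)=m$ it collects $\Theta(N^{2/3})$, while pooling the stand-alone data gives $\Theta(N)$.

**Learned Schedules.** For $h\le Q$, a *$(Q,h)$-schedule* is a nondecreasing right-continuous function $f$ on $[0,h]$ with $m\le f(m)\le Q$. Let $p_i(f)$ be the largest maximizer of $u_i(f(m),m)$, which exists by upper semicontinuity.

To *offer* $f$ means to assign this choice if it is worth at least $\bar u_i$, and a stand-alone option otherwise. In the second case the stand-alone contribution exceeds $h$, because $f(m)\ge m$. Party $i$ therefore always contributes at least $p_i(f)$.

For a group $G$, put $p_G(f)=\sum_{i\in G}p_i(f)$, and let $R_G(Q,h)$ be its supremum over $(Q,h)$-schedules. We write $R_G(Q)=R_G(Q,Q)$ and drop $G$ when it is the whole population.

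**Proposition 2.** *For $0<\beta\le1/22$ there are $\Lambda=\beta^{-O(1)}$ and a learning rule with the following property. Let $0<h\le Q$, and let $B$ contain each member of $G$ independently with probability $\beta$. From the reports of $B$ alone, the rule returns a $(Q,h')$-schedule $g$ with $h'\le h$. If $R_G(Q,h)\ge\Lambda h\ln(2Q/h)$, then with probability at least $1-\beta$,*
$$p_{G\setminus B}(g)\ge(1-11\beta)\,R_G(Q,h).$$
*For fixed $\beta$ and $Q/h$, the rule takes time polynomial in $N$ and uses only comparisons between options.*

The threshold $\Lambda$ depends on neither the population size nor the preferences.

**Mechanism 1.** With probability $1/2$, run the serial rule on everyone. Otherwise:

1. Make each party a *founder* independently with probability $1/2$. Run the serial rule on the founders, and let $D$ be the data collected.
2. Sample the other parties at rate $1/22$ and give the sampled parties stand-alone options.
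3. Learn a schedule from the sample with $Q=h=D$, and offer it to the remaining parties. If $D=0$, give them stand-alone options.

**Theorem 1.** *Mechanism 1 is admissible. There is an absolute constant $\kappa>0$ such that, for every population, with probability at least $\kappa$ it collects at least*

*(a) $\kappa\varepsilon^3S$, for every $\varepsilon\in(0,1]$ and every contract with margin $\varepsilon$ and total $S$;*

*(b) $\kappa\rho^3\,\mathrm{OPT}-q_0$, if all valuations are $\rho$-curved above $q_0$.*

The theorem needs no large-market assumption. By contrast, a truthful seller of a digital good cannot compete with the best single price when one buyer dominates (Goldberg et al. 2006). The difference is that nobody gives more than $q$ units of data for a model trained on $q$ units. The sampling loss in step 3 is therefore of order $D$, and the founders have already supplied $D$.

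## 4 Contracting with Many Small Parties

To approach the optimum, almost every party must be paid with a model trained on almost all the data. The next mechanism lets groups of parties vouch for one another. It is given $\varepsilon,\rho\in(0,1)$ and sets $\tau=\rho\varepsilon/100$. Its other constants $J,L,T,\beta,\delta$ depend only on $\varepsilon$ and $\rho$, satisfy $T>L$, and are fixed in Appendix A.4.

**Mechanism 2.**

1. Independently place each party in at most one of $J$ founder groups, each with probability $\tau/J$. Run Mechanism 1 separately in each group, and let $D$ be the total collected. If $D=0$, give all other parties stand-alone options and stop.
2. Set $Q_l=D(1+\tau)^{l-1}$. Sample the non-founders at rate $\beta$ and give the sampled parties stand-alone options. For $l=1,\dots,L$, learn a schedule $f_l$ with $Q=Q_l$ and $h=2\delta Q_l$.
3. Assign the remaining parties independently and uniformly to $T$ blocks. A block $X$ *passes level $l$* if $p_X(f_l)\ge Q_{l+1}/(T-L)$.
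4. Offer each block $f_l$ for the largest $l\in\{2,\dots,L\}$ such that at most $L-l$ of the *other* blocks fail some level in $\{1,\dots,l\}$. If there is no such $l$, offer $f_1$.

The number of tolerated failures drops by one at each level. This keeps all offers within one level of each other, although no block influences its own offer.

**Proposition 3.** *For all reports and coins, if $l$ is the highest level offered, then Mechanism 2 collects at least $Q_l$.*

**Theorem 2.** *Mechanism 2 is admissible. For $\delta=(\rho\varepsilon/2)^{O(1)}$ the following holds. Suppose a contract with total $S>0$ has $m_i\le\delta S$ and $q_i\le(1+\delta)S$ for all its participants. Suppose also that all valuations are $\rho$-curved above $\delta^{1/\rho}S$. Then Mechanism 2 collects at least $(1-\varepsilon)S$ with probability at least $1-\varepsilon$.*

Feasible contracts satisfy the condition on $q_i$ automatically. For fixed $\varepsilon$ and $\rho$, both mechanisms take time polynomial in $N$, given queries that compare two options or optimize along a line.

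## 5 Comparison with Bayesian Contracts

We now specialize to the setting of Wang et al. (2025). Every party has $v_i=V=\nu\circ a$. The accuracy function $a$ and the valuation of accuracy $\nu$ are continuous, concave, strictly increasing and zero at zero. Costs are $C_i(m)=c_im$, where the $c_i$ are drawn independently from a finitely supported prior.

A *Bayesian mechanism* may depend on $a$, $\nu$ and the prior. From all reports and its coins, it chooses contributions $M_i\ge0$ and accuracies in $[0,a(S)]$, where $S=\sum_iM_i$ has finite mean. It must be incentive compatible and individually rational only in expectation given a party's own type. The contracts of Wang et al. are the special case in which $M_i$ depends only on $c_i$.

**Theorem 3.** *Let $a$ be $\rho$-curved above $0$. Fix any $N$, any prior and any Bayesian mechanism.*

*(a) The expected accuracy of the model trained on the data of Mechanism 1 is at least $\kappa_\rho\,\mathbb E[a(S)]$, where $\kappa_\rho>0$ depends only on $\rho$.*

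*(b) There is $\delta_0=\delta_0(\varepsilon,\rho)>0$ such that, if $\mathbb E[M_i\mid c_i]\le\delta_0\mathbb E[S]$ for all parties and types, then Mechanism 2 collects at least $(1-2\varepsilon)\mathbb E[S]$ with probability at least $1-2\varepsilon$. Its expected accuracy is then at least $(1-4\varepsilon)\mathbb E[a(S)]$.*

Finally, margin and curvature cannot both be dropped from Theorem 1.

**Theorem 4.** *Let $0<\varepsilon\le1/8$. Suppose a mechanism meets the budget constraint and is truthful and individually rational in expectation. Suppose it always collects, in expectation, at least $\alpha$ times the total of every contract with margin $\varepsilon$. Then*
$$\alpha\le\frac{9}{\lfloor\log_2(1/\varepsilon)\rfloor-2}.$$
*This holds even for two parties with linear costs and a known common concave valuation.*

## 6 Conclusion

With polynomially diminishing returns, knowledge of the learning curve, the valuations and the costs improves a menu by at most a constant factor over a mechanism that knows none of them. When contributions are widely spread, the improvement is negligible. Appendix B discusses earlier work and the limits of these results.

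## Appendix A: Theoretical Proofs

### A.1 Preliminaries

We often use the following *sampling bound*, which is Chebyshev's inequality. Suppose numbers in $[0,h]$ sum to $\Sigma$, and each is kept independently with probability $\sigma$. Then the kept sum differs from $\sigma\Sigma$ by more than $t\sigma\Sigma$ with probability at most $h/(t^2\sigma\Sigma)$.

**Lemma 1 (Contracts give schedules).** *The function $R_G(Q,h)$ is nondecreasing in both arguments. For a contract with all $q_i\le Q$ and all $m_i\le h\le Q$, some $(Q,h)$-schedule has $p_i(f)\ge m_i$ for all $i\in P$. In particular, every contract has total at most $R(\max_iq_i)$.*

*Proof.* Extend a schedule beyond $h$ by $\max\{m,f(h)\}$. This adds only options with larger contributions, so no $p_i$ falls.

Given a contract, let $f(m)$ be the maximum of $m$ and all $q_j$ with $m_j\le m$. The constraints defining a contract make $m_i$ a maximizer for party $i$. Finally, $u_i(q_i,m_i)\ge u_i(q_i,q_i)$ gives $m_i\le q_i$, so we may always take $h=Q=\max_iq_i$. ∎

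**Lemma 2 (Moving two options down).** *Let $q_1\le q_2$, $m_1\le m_2$ and $u_i(q_2,m_2)\ge u_i(q_1,m_1)$. Let $z\in(0,1]$, and suppose that*
$$q_1'\le q_1,\qquad m_1'\le m_1,\qquad q_2'-q_1'\ge z(q_2-q_1),\qquad m_2'-m_1'\le z(m_2-m_1).$$
*Then $u_i(q_2',m_2')\ge u_i(q_1',m_1')$.*

*Proof.* Monotonicity and concavity give
$$v_i(q_2')-v_i(q_1')\ge v_i\big(q_1+z(q_2-q_1)\big)-v_i(q_1)\ge z\,[v_i(q_2)-v_i(q_1)].$$
In the same way, convexity gives $C_i(m_2')-C_i(m_1')\le z\,[C_i(m_2)-C_i(m_1)]$. ∎

*Proof of Proposition 1.* Contributions always sum to the current quality, which gives the budget constraint and the total. The process ends because $v_i'\to0$.

Fix the others' reports, and let $X(q)$ be the contribution of $i$ at quality $q$ if it never leaves. Every report of $i$ yields an option of the form $(q,X(q))$. The function $X$ is convex, so $u_i(q,X(q))$ is concave. Its right derivative is positive before the truthful exit point. It is nonpositive at that point, since further exits only raise the rate. Truth-telling is therefore optimal, and it yields at least $\bar u_i$ because $X(q)\le q$.

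The last claim follows from the exit condition and concavity. ∎

### A.2 Learning a Schedule

Put $y=1-\beta$, $\gamma=\beta^2/4$ and $\pi_k=h(1-\gamma)^k$ for $k\ge0$. Let $j_0$ and $j_1$ be the least integers with $(1-\gamma)^{j_0}\le y$ and $(1-\gamma)^{j_1}\le\gamma$.

For a $(Q,h)$-schedule $f$, define the $(Q,y^3h)$-schedule $Uf$ by
$$Uf(y^3m)=y^2f(m)+y\beta m.$$
Let $r_k$ be $f(\pi_k)$ rounded down to a multiple of $\gamma\pi_k$. Party $i$ *supports* $k$ if, for every $j$ with $k+j_0\le j\le k+j_1$, it weakly prefers the option $A_k$ to the option $B_{kj}$, where
$$A_k=\big(y^2r_k+y\beta\pi_k,\ y^3\pi_k\big),\qquad B_{kj}=\big(y^2(r_j+\gamma\pi_j)+y\beta\pi_j,\ y^3(\pi_j-\gamma\pi_k)^+\big).$$
Let $\Phi_i(f)$ be the largest $\pi_k$ such that $i$ supports $k$, or zero if there is none. Write $\Phi_X=\sum_{i\in X}\Phi_i$.

**Lemma 3 (A discrete proxy).** *We have $p_i(f)\le\Phi_i(f)$ and $y^5\Phi_i(f)\le p_i(Uf)$.*

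*Proof.* For the first inequality, let $p=p_i(f)\in(\pi_{k+1},\pi_k]$ and $k+j_0\le j\le k+j_1$. Then $\pi_k-\pi_j\ge\beta\pi_k$ and $p-\pi_j\ge(\beta-\gamma)\pi_k$. The party weakly prefers $(f(p),p)$ to $(f(\pi_j),\pi_j)$. We check the hypotheses of Lemma 2 for $A_k$ and $B_{kj}$, with $z=y^2$.

- The option $B_{kj}$ has quality at most $y(1+\gamma)f(\pi_j)\le f(\pi_j)$ and contribution at most $\pi_j$.
- The quality gap is at least $y^2[f(p)-f(\pi_j)-2\gamma\pi_k]+y\beta^2\pi_k$, which is at least $y^2[f(p)-f(\pi_j)]$.
- The contribution gap is at most $y^3(p-\pi_j+2\gamma\pi_k)$. This is at most $y^2(p-\pi_j)$, because $2\gamma\le\beta(\beta-\gamma)$.

Thus $i$ supports $k$.

For the second inequality, suppose $i$ supports $k$, and take any $m\le\pi_{k+j_0}$. Let $j\le k+j_1$ be the largest index with $\pi_j\ge m$. Then $j\ge k+j_0$ and $m\ge\pi_j-\gamma\pi_k$. So the option of $Uf$ at $y^3m$ is no better than $B_{kj}$. The option of $Uf$ at $y^3\pi_k$ is no worse than $A_k$. Hence $p_i(Uf)\ge y^3\pi_{k+j_0}\ge y^5\pi_k$. ∎

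*Proof of Proposition 2.*

**Step 1: The rule.** We compute a $(Q,h)$-schedule $\hat f$ with
$$\Phi_B(\hat f)\ge y\sup_f\Phi_B(f)-h,\tag{1}$$
and return $g=U\hat f$.

Let $\bar k$ be the first index with $\pi_{\bar k}\le h/N$. Ignoring support for indices beyond $\bar k$ lowers $\Phi_B$ by at most $h$. Let $\mathcal Q$ consist of the points $\pi_j$ and the multiples of $\gamma\pi_j$ in $[0,Q]$, for $j\le\bar k+j_1$. Rounding each $f(\pi_j)$ down to $\mathcal Q$ preserves these $r_j$. Conversely, every nonincreasing sequence in $\mathcal Q$ whose $j$th term is at least $\pi_j$ extends to a schedule, by the formula in Lemma 1. It suffices to search over such sequences.

Credit party $i$ with $\pi_k$ whenever it supports $k\le\bar k$ but none of $k-j_1,\dots,k-1$. Its first supported index is credited, and credited indices are more than $j_1$ apart. Its total credit thus lies between its truncated proxy and $1/(1-\gamma)$ times that proxy.

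Each credit depends on at most $2j_1+1$ consecutive terms of the sequence. Dynamic programming over these windows maximizes the total credit of $B$, which gives (1). The set $\mathcal Q$ has size $O(N)$ for fixed $\beta$ and $Q/h$, so the time is polynomial.

**Step 2: Uniform convergence.** The set $Y_k(f)=\{i\in G:\Phi_i(f)\ge\pi_k\}$ depends only on $r_0,\dots,r_{k+j_1}$. As $f$ varies it takes at most
$$n_k=\big(1+Q/(\gamma\pi_{k+j_1})\big)^{k+j_1+1}$$
values, and $\ln n_k\le\beta^{-O(1)}(k+1)^2\ln(2Q/h)$.

For a fixed set $Y$, Markov's inequality applied to $e^{\beta|Y\cap B|}$ gives
$$\Pr\big[\,|Y\cap B|\ge(1+\beta)\beta|Y|+t\,\big]\le e^{-\beta t}.$$
Take $t_k=\beta^{-1}\ln(2^{k+2}n_k/\beta)$. With probability at least $1-\beta/2$, all $k$ and $f$ satisfy
$$|Y_k(f)\setminus B|\ge\frac{1-2\beta}{\beta}\,|Y_k(f)\cap B|-\frac{t_k}{\beta}.$$
For $X\subseteq G$ we have $\Phi_X(f)=\sum_k\gamma\pi_k|Y_k(f)\cap X|$. The weights $\gamma\pi_k$ decay geometrically, so summing gives
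$$\Phi_{G\setminus B}(\hat f)\ge\frac{1-2\beta}{\beta}\,\Phi_B(\hat f)-\beta^{-O(1)}h\ln(2Q/h).\tag{2}$$

**Step 3: Conclusion.** Write $R^*=R_G(Q,h)$, and fix $f^*$ with $p_G(f^*)\ge yR^*$. For large enough $\Lambda$, the sampling bound gives $p_B(f^*)\ge y^2\beta R^*$ with probability at least $1-\beta/2$. Lemma 3, (1) and (2) then give
$$p_{G\setminus B}(g)\ge y^8(1-2\beta)R^*-\beta^{-O(1)}h\ln(2Q/h).$$
For a suitable $\Lambda=\beta^{-O(1)}$, this is at least $(1-11\beta)R^*$. ∎

### A.3 Contracting without a Prior

The next lemma limits what any schedule can raise above the quality at which the serial rule stops.

**Lemma 4 (Splitting a schedule).** *Let $s\ge0$, and let $\ell$ be strictly increasing on $[s,\infty)$ with $\ell(s)=0$. Let $x_i\ge0$ and $\theta_i>0$ satisfy $\sum_ix_i\le2s$ and $|\{i:\theta_i\ge t\}|\le F/t$ for all $t>0$. Suppose that*
$$v_i(q)-v_i(q')\le\theta_i\,C_i'(x_i)\,[\ell(q)-\ell(q')]\qquad\forall\, q\ge q'\ge s.$$
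*Then for $Q\ge s$ and $\eta\in(0,1)$,*
$$R(Q)\le\frac{F\,\ell(Q)}{1-\eta}+(1+\eta^{-2})R(s)+\frac{2s}{\eta}.$$

*Proof.* For $q\ge q'\ge s$ and $m'\ge x_i$, convexity of $C_i$ gives
$$m-m'\ge\theta_i[\ell(q)-\ell(q')]\ \Longrightarrow\ u_i(q',m')\ge u_i(q,m).\tag{3}$$
A strict hypothesis gives a strict conclusion, since $C_i$ is strictly increasing.

Fix a $(Q,Q)$-schedule $f$, and write $p_i=p_i(f)$ and $q_i=f(p_i)$. Parties with $q_i\le s$ choose at least $p_i$ under the schedule $\min\{f,s\}$ on $[0,s]$, so they account for at most $R(s)$. Parties with $\eta p_i\le x_i$ account for at most $2s/\eta$. Let $H$ be the set of remaining parties.

Take $i,j\in H$ with $p_j\le p_i$. Party $i$ weakly prefers its own option to $(q_j,\max\{p_j,x_i\})$. By (3) and $x_i<\eta p_i$,
$$(1-\eta)(p_i-p_j)\le p_i-\max\{p_j,x_i\}\le\theta_i[\ell(q_i)-\ell(q_j)].\tag{4}$$
Put $\lambda_i=\theta_i/(1-\eta)$. Let $H_1=\{i\in H:p_i\le\lambda_i\ell(q_i)\}$ and $H_2=H\setminus H_1$.

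**Claim 1:** *$H_1$ accounts for at most $F\ell(Q)/(1-\eta)$.*

Consider the origin together with the points $(\ell(q_j),p_j)$ for $j\in H_1$. For $i\in H_1$, let a fictitious buyer choose the most expensive point $(z,p)$ that maximizes $\lambda_iz-p$. By (4) and the definition of $H_1$, this buyer weakly prefers point $i$ to every cheaper point. It therefore pays at least $p_i$.

Let the lower convex envelope of the points have slopes $0<t_1<t_2<\cdots$ over intervals of lengths $z_1,z_2,\dots$, so that $\sum_kz_k\le\ell(Q)$. The buyer pays $\sum_{k:\,t_k\le\lambda_i}t_kz_k$. Since $t_k\,|\{i:\lambda_i\ge t_k\}|\le F/(1-\eta)$, summing over $i$ proves the claim.

**Claim 2:** *$H_2$ accounts for at most $\eta^{-2}R(s)$.*

Let $p_0=\min_{j\in H_2}p_j$ and $i\in H_2$. Since $\theta_i\ell(q_i)<(1-\eta)p_i$, inequality (4) gives $\max\{p_0,x_i\}>\eta p_i$. Hence $p_0>\eta p_i$. By (3), for all $m\le Q$,
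$$u_i(s,\eta p_0)\ge u_i(s,\eta p_i)\ge u_i(q_i,p_i)\ge u_i(m,m).$$
Taking $m=s$ shows that $\eta p_0\le s$. Consider the $(s,s)$-schedule that equals $m$ below $\eta p_0$ and equals $s$ from there on. Under it, party $i$ chooses at least $\eta p_0>\eta^2p_i$. This proves the claim and the lemma. ∎

Let $s_1$ be the final serial quality of the whole population. Let $A$ be a uniformly random subset of the parties, and let $s_2$ be the largest number with $\Pr[s(A)\ge s_2]\ge1/2$. Define
$$Z=s_1+s_2+R(s_2).$$

**Lemma 5 (Bounding the benchmark).** *For all $Q\ge0$ and $\varepsilon\in(0,1]$,*
$$R(Q)\le4Q+5Z\qquad\text{and}\qquad R(Q)\le(1+\varepsilon)Q+29Z/\varepsilon^2.$$

*Proof.* Each of $s(A)$ and $s(A^c)$ exceeds $s_2$ with probability less than $1/2$. So some split has both at most $s_2$. Apply Proposition 1 to both sides of this split. Lemma 4 then applies with $s=s_2$, $\ell(q)=q-s$, $\theta_i=1/k_i$, $F=2$ and $\eta=1/2$. It gives
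$$R(Q)\le4Q+5R(s_2)+4s_2,$$
which holds for $Q<s_2$ by monotonicity. This proves the first bound and shows that $R(s_1)\le5Z$.

For the second bound, use the serial run on the whole population. Apply Lemma 4 with $s=s_1$, $\ell(q)=q-s$, $F=1$ and $\eta=\varepsilon/2$. ∎

**Lemma 6 (Attaining $Z$).** *For an absolute constant $\kappa_0\in(0,1)$, Mechanism 1 collects at least $\kappa_0Z$ with probability at least $\kappa_0$.*

*Proof.* The first branch collects $s_1$. It suffices to show that the second branch collects $\Omega(s_2+R(s_2))$ with constant probability. This is trivial if $s_2=0$.

Let $G$ be the set of non-founders. With probability at least $1/2$ we have $D\ge s_2$, which suffices if $R(s_2)\le64s_2$. Otherwise, fix an $(s_2,s_2)$-schedule that raises at least $R(s_2)/2$. By the sampling bound, it raises at least $R(s_2)/8$ from $G$ with probability at least $3/4$. So with probability at least $1/4$, both $D\ge s_2$ and $R_G(D)\ge R(s_2)/8$.

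Condition on such a split. If $R_G(D)<\Lambda D\ln2$, the founders' data $D$ already suffice. Otherwise, Proposition 2 shows that the learned schedule raises at least $R_G(D)/2$ with probability at least $21/22$. ∎

*Proof of Theorem 1.* Parties in a serial run are covered by Proposition 1. Every other party receives its best choice from a set that its report does not affect and that is worth at least $\bar u_i$. Its model needs either at most $D$ units or only its own data. Hence the mechanism is admissible. By Lemma 6, it remains to bound $Z$ from below.

(a) Lemma 1 and Lemma 5, applied with $\varepsilon/2$, give
$$S\le R\Big(\frac{S}{1+\varepsilon}\Big)\le\frac{1+\varepsilon/2}{1+\varepsilon}\,S+\frac{116Z}{\varepsilon^2}.$$
Thus $Z\ge\varepsilon^3S/464$.

(b) Put $s=2\max\{s_1,q_0\}$. Proposition 1 and curvature give $v_i'(s)\le2^{-\rho}C_i'(x_i)/k_i$. If $s=0$, this holds because a curved function with finite derivative at zero is constant.

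Apply Lemma 4 with $\ell(q)=q-s$, $F=2^{-\rho}\le1-\rho/2$ and $\eta=\rho/8$. Since $R(s)\le4s+5Z$, we obtain for all $Q$ that
$$R(Q)\le(1-\rho/4)\,Q+O(\rho^{-2})(Z+q_0).$$
A feasible contract has $S\le R(S)$. Hence $Z+q_0=\Omega(\rho^3\,\mathrm{OPT})$. ∎

### A.4 Contracting with Many Small Parties

*Proof of Proposition 3.* If $l=1$, the founders supply $Q_1=D$. Let $l\ge2$. Some block is offered level $l$, so at most $L-l+1$ blocks in all fail a level in $\{1,\dots,l\}$. Since $L-l+1=L-(l-1)$, every block is offered level $l-1$ or $l$. At least $T-L$ blocks pass both levels, and each of them contributes at least $Q_l/(T-L)$. ∎

**Lemma 7 (Scaling down).** *Let $f$ be a $(Q,h)$-schedule, $h\le b\le Q$ and $y\in(0,1]$. Suppose all valuations are $\rho$-curved above $yb$. Then there is a $\big(y[b+y^\rho(Q-b)],\,yh\big)$-schedule $g$ with $p_i(g)\ge y\,p_i(f)$ for all $i$.*

*Proof.* Let $\varphi(q)=yq$ for $q\le b$, and $\varphi(q)=yb+y^{1+\rho}(q-b)$ for $q>b$. Define $g(ym)=\varphi(f(m))$. Since $m\le b$, we have $g(ym)\ge\varphi(m)=ym$. So $g$ is a schedule with the stated bounds.

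We claim that $(v_i\circ\varphi)'\ge yv_i'$. Below $b$ this follows from concavity. Above $b$, curvature gives
$$y^{1+\rho}v_i'(\varphi(q))\ge y^{1+\rho}v_i'(yq)\ge y\,v_i'(q).$$
Value differences between options therefore keep at least a fraction $y$ of their size. By convexity, cost differences keep at most a fraction $y$. So party $i$ weakly prefers the option at $y\,p_i(f)$ to all options with smaller contributions. ∎

*Proof of Theorem 2.* Founders are covered by Theorem 1. No other party affects the set from which it chooses, and that set is worth at least $\bar u_i$. Proposition 3 gives the budget constraint. Hence the mechanism is admissible.

Fix the constants in the following order:
$$J=\Big\lceil\frac{\ln(4/\varepsilon)}{\kappa_0}\Big\rceil,\qquad\sigma=\frac\tau J,\qquad y_0=\Big(\frac\sigma{20}\Big)^{1/\rho},\qquad\zeta=\frac{\kappa_0\sigma y_0}{116},$$
$$L=1+\Big\lceil\frac{\ln(1/\zeta)}{\ln(1+\tau)}\Big\rceil,\qquad T=\Big\lceil\frac L\tau\Big\rceil,\qquad\beta=\min\Big\{\frac\tau{11},\frac\varepsilon{4L}\Big\}.$$
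Then choose $\delta\le\sigma/20$ such that $\delta^{1/\rho}\le\zeta/2$ and $2\Lambda\delta\ln(1/\delta)\le1$. Also take $\delta$ small enough that the sampling bounds below fail with total probability at most $\varepsilon/2$. All of $J$, $L$, $T$, $1/\beta$ and $\zeta^{-\rho}$ are polynomially bounded in $2/(\rho\varepsilon)$, so $\delta=(\rho\varepsilon/2)^{O(1)}$ suffices.

By Lemma 1, the given contract yields a $(Q,h)$-schedule with $Q=(1+\delta)S$, $h=\delta S$ and $p_i\ge m_i$. Here we set $m_i=0$ for non-participants. By the sampling bound, we may assume that the $m_i$ sum to at least $\sigma S/2$ in each founder group. We may also assume that they sum to at least $(1-2\tau)S$ over the set $G$ of non-founders.

**Step 1: The founders supply a seed.** Apply Lemma 7 with $y=y_0$ and $b=\sigma Q/20$. Each founder group $X$ then has $R_X(\sigma y_0S/8)\ge\sigma y_0S/2$. Lemma 5 with $\varepsilon=1$, applied within $X$, shows that its value of $Z$ is at least $\sigma y_0S/116$. The groups use independent coins. By Lemma 6, $D\ge\zeta S$ except with probability at most $(1-\kappa_0)^J\le\varepsilon/4$.

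Condition on the founder groups and their outcomes. If $D\ge(1-\varepsilon)S$, we are done. Otherwise, let $l^*\le L$ be the first level with $Q_{l^*}\ge(1-\varepsilon)S$. Then $\zeta S\le Q_l\le(1-\varepsilon/2)S$ for all $l\le l^*$.

**Step 2: Every level up to $l^*$ can pay for itself.** For such a level, apply Lemma 7 with $b=Q/2$ and $y=(1+10\tau)Q_l/S\le1-\varepsilon/4$. This is permitted because $yb\ge\zeta S/2$. The resulting schedule has contributions at most $2\delta Q_l$. Its qualities are at most
$$yQ\,\frac{1+y^\rho}{2}\le(1+10\tau)(1+\delta)\Big(1-\frac{\rho\varepsilon}{8}\Big)Q_l\le Q_l.$$
Consequently,
$$R_G(Q_l,2\delta Q_l)\ge(1-2\tau)\,yS\ge(1+7\tau)Q_l.$$

**Step 3: All blocks pass.** Proposition 2 applies at every level $l\le l^*$. Except with probability $L\beta\le\varepsilon/4$, each $f_l$ raises at least $(1+5\tau)Q_l$ from the unsampled members of $G$.

The blocks are drawn independently of the schedules. By the sampling bound, each block $X$ then has
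$$p_X(f_l)\ge\frac{(1+3\tau)Q_l}{T}\ge\frac{Q_{l+1}}{T-L}\qquad\forall\, l\le l^*.$$
Every block is thus offered a level of at least $l^*$. Proposition 3 gives a total of at least $Q_{l^*}\ge(1-\varepsilon)S$. ∎

### A.5 Comparison with Bayesian Contracts

We may assume that the Bayesian mechanism is symmetric, by permuting the parties at random. Define $m(c)=\mathbb E[M_i\mid c_i=c]$. Let $q(c)$ be such that $V(q(c))$ is the expected value of the reward of type $c$.

For every realized profile, the interim constraints say that the options $(q(c_i),m(c_i))$ form a contract, though possibly an infeasible one. Write $W$ for its total and $q_{\max}$ for its largest quality. Since $\nu$ is concave, Jensen's inequality gives
$$a(q(c_i))\le\mathbb E[a(S)\mid c_i].\tag{5}$$

We also need a moment bound. If $\Gamma$ is a sum of independent $[0,1]$-valued variables with $\mathbb E[\Gamma]=\lambda$, then
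$$\|\Gamma\|_{1/\rho}\le\lambda+\lceil1/\rho\rceil.\tag{6}$$
Indeed, for an integer $r$, each monomial of $\Gamma^{r-1}$ involves at most $r-1$ of the variables. Hence $\mathbb E[\Gamma^r]\le(\lambda+r-1)\,\mathbb E[\Gamma^{r-1}]$, and (6) follows by induction.

**Lemma 8 (Conditioning on other reports).** *With $\omega=2+\lceil1/\rho\rceil$,*
$$\mathbb E\Big[\max_i\mathbb E[a(S)\mid c_i]\Big]\le36\,\omega\,\mathbb E[a(W)].$$

*Proof.* Let $i^*$ be the first maximizing index, and put $\Gamma=\sum_i\Pr[i^*=i\mid c_i]$. The left side equals $\mathbb E[\Gamma a(S)]$. The summands of $\Gamma$ are independent and $\mathbb E[\Gamma]=1$. By (6), $\|\Gamma\|_{1/\rho}\le\omega$, both unconditionally and given any one $c_j$.

Integrating the curvature condition gives $a(tx)\le t^{1-\rho}a(x)$ for $t\ge1$. So if $Y\ge0$ has mean $\mu>0$, then $a(Y)\le a(\mu)[1+(Y/\mu)^{1-\rho}]$. Hölder's inequality gives
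$$\mathbb E[\Gamma a(Y)]\le2\omega\,a(\mu).$$
This bound is trivial for $\mu=0$, and it also holds conditionally on $c_j$.

Choose $t$ with $N\Pr[m(c)>t]\le1\le N\Pr[m(c)\ge t]$. Call party $j$ *large* if $m(c_j)>t$. Let $\mu$ be the expected total contribution of the parties that are not large. Since $a$ is subadditive,
$$\mathbb E[\Gamma a(S)]\le2\omega\,a(\mu)+2\omega\sum_j\mathbb E\big[\mathbf 1_{\{j\text{ large}\}}\,a(m(c_j))\big].$$

For the first term, suppose $\mu\ge t$. The part of $W$ from parties that are not large has mean $\mu$ and second moment at most $2\mu^2$. The Paley–Zygmund inequality gives $\Pr[W\ge\mu/2]\ge1/8$. If instead $\mu<t$, then $\Pr[W\ge\mu]\ge1-1/e$. In both cases $a(\mu)\le16\,\mathbb E[a(W)]$.

For the second term, $a(W)$ is at least the average of $a(m(c_j))$ over the large parties. The number of large parties other than $j$ is independent of $c_j$ and has mean at most one. By Jensen's inequality for $1/(1+x)$, the sum over $j$ is at most $2\,\mathbb E[a(W)]$. ∎

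*Proof of Theorem 3(a).* We first show that for every profile and every $K\ge1$,
$$a(W)\le98K\,a(Z)+4K^{-\rho}a(q_{\max}).\tag{7}$$
The function $V$ is $\rho$-curved and strictly increasing. So $V'(0)=\infty$ and $Z\ge s_1>0$. Put $s_0=KZ$, and note that $a(s_0)\le Ka(Z)$. If $a(W)\le2a(s_0)$, then (7) holds.

Otherwise, choose $s$ with $a(s)=2a(s_0)$, and set $\ell(q)=2s\,[a(q)-a(s)]/a(s)$. For $q\ge q'\ge s$, concavity of $\nu$ and $V$ gives
$$V(q)-V(q')\le\frac{V(s)-V(s_0)}{a(s)-a(s_0)}\,[a(q)-a(q')]\le V'(s_0)\,[\ell(q)-\ell(q')].$$
Proposition 1 and curvature give $V'(s_0)\le K^{-\rho}c_i/k_i$. Apply Lemma 4 with $x_i=0$, $F=K^{-\rho}$, $\eta=1/2$ and $Q=\max\{s,q_{\max}\}$. Since $R(s)\le4s+5Z\le9s$,
$$W\le R(Q)\le s\,\big[49+4K^{-\rho}a(q_{\max})/a(s)\big].$$
As $a(ts)\le t\,a(s)$ for $t\ge1$, this proves (7).

Now choose $K$ with $144\,\omega K^{-\rho}=1/2$, and take expectations in (7). By (5) and Lemma 8, $\mathbb E[a(W)]\le196K\,\mathbb E[a(Z)]$. Lemma 8 also gives $\mathbb E[a(S)]\le36\,\omega\,\mathbb E[a(W)]$. By Lemma 6, Mechanism 1 has expected accuracy at least $\kappa_0^2\,\mathbb E[a(Z)]$. These three bounds prove the claim. ∎

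*Proof of Theorem 3(b).* Assume $\varepsilon<1/2$ and $\mu=\mathbb E[S]>0$, since otherwise there is nothing to prove. Take $\delta\le\varepsilon$ from Theorem 2. Call a party *exceptional* if $q(c_i)>(1+\delta/2)\mu$. Let $\Gamma$ count the exceptional parties, and let $\lambda=\mathbb E[\Gamma]$.

Curvature makes $V$ a concave function of $q^{1-\rho}$. Hence $q(c_i)^{1-\rho}\le\mathbb E[S^{1-\rho}\mid c_i]$. By Hölder's inequality and (6),
$$\lambda\,[(1+\delta/2)\mu]^{1-\rho}\le\mathbb E[\Gamma S^{1-\rho}]\le(\lambda+\lceil1/\rho\rceil)\,\mu^{1-\rho}.$$
So $\lambda\le\lambda_0$ for some $\lambda_0$ that depends only on $\delta$ and $\rho$.

Remove the exceptional parties from the contract. The remaining total has mean at least $(1-\lambda_0\delta_0)\mu$ and variance at most $\delta_0\mu^2$. For small enough $\delta_0\le\delta/2$, it is at least $(1-\delta/4)\mu$ with probability at least $1-\varepsilon$. In that event the remaining contract satisfies the hypotheses of Theorem 2, which gives the claim on data. The claim on accuracy follows from concavity and $\mathbb E[a(S)]\le a(\mu)$. ∎

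### A.6 The Need for a Margin or Curvature

*Proof of Theorem 4.* Let $V(q)=\min\{q,1/\varepsilon\}+\min\{q,1\}$, and divide each party's utility by its unit cost. Party 1 has utility $\theta V(q)-m$, where $\theta=\frac12-x$ and $0<x\le\frac18$. Party 2 has utility $\frac12V(q)-m$. Both reservation utilities are zero.

For $x\ge\varepsilon$, give both parties the quality $q=1/(4x)$ for a contribution of $(1+\varepsilon)q/2$. Party 1 obtains $\theta-q(x+\varepsilon/2)\ge0$, and party 2 obtains more. This is a contract with margin $\varepsilon$. The mechanism's expected total $\mu(x)$ is therefore at least $\alpha/(4x)$.

Let $U(x)$ be the expected utility of party 1, and let $t(x)=\mathbb E[V(q_1)]$. The budget constraint gives $\mathbb E[V(q_i)]\le\mu(x)+1$ for both parties. Their expected utilities are nonnegative and sum to at most
$$\theta\,t(x)+\tfrac12(\mu(x)+1)-\mu(x).$$
It follows that $0\le U(x)\le1$ and $t(x)\ge\mu(x)-1$.

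Type $x/2$ can report $x$. So for $x\ge\varepsilon$,
$$U(x/2)\ge U(x)+\frac x2\,t(x)\ge U(x)+\frac\alpha8-\frac x2.$$
Sum over the $n=\lfloor\log_2(1/\varepsilon)\rfloor-2$ values $x=\frac18,\frac1{16},\dots$ that are at least $\varepsilon$. This gives $1\ge n\alpha/8-1/8$, that is, $\alpha\le9/n$. ∎

## Appendix B: Supplementary Sections

### B.1 Related Work

The closest work is that of Wang et al. (2025) and Karimireddy, Guo and Jordan (2022), whose contracts depend on the learning curve and on the costs or their distribution. Hakim, Papadimitriou and Yannakakis (2026) give a truthful exchange mechanism for private concave benefits and linear costs. Up to tie-breaking, its outcome is the serial rule, which can miss our benchmark by a polynomial factor. Chen, Zhu and Kandasamy (2023) and Clinton et al. (2025) study the complementary problem of unverifiable data with known costs.

A trained model is an excludable public good, for which Norman (2004) studies Bayesian design. Proposition 1 is essentially the result of Moulin (1994). Our benchmark follows the envy-free benchmark of Devanur, Hartline and Yan (2015), and the use of a random sample follows Goldberg et al. (2006) and Balcan et al. (2008). Gravin and Lu (2013) give competitive auctions with positive externalities for single-parameter buyers who pay with money.

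Several steps adapt known ideas. The map $U$ extends the price-discounting argument usually credited to Nisan. Step 1 of Proposition 2 is close in spirit to the scale-by-scale dynamic program of Chawla et al. (2022) for pricing ordered items under a known distribution. Claim 1 of Lemma 4 ends with the optimality of posted prices for linear buyers (Myerson 1981). Step 4 of Mechanism 2 is related to consensus estimates (Goldberg and Hartline 2003) and to stability tests in differential privacy (Dwork and Lei 2009).

### B.2 Limitations and Future Work

> **TL;DR**
>
> **Q:** What remains open?
>
> **A:** Practical constants, the exact dependence on the margin, and richer models of data and rewards.

**Constants.** The constants and the running-time exponent are large and have not been optimized. The best competitive ratio at margin $\varepsilon$ lies between $\Omega(\log(1/\varepsilon))$ and $O(\varepsilon^{-3})$.

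**Benchmarks.** With private valuation functions, we compete with menus of deterministic options. Theorem 3 covers randomized rewards only when the valuation is common. We do not compete with the complete-information optimum, which ignores incentive compatibility.

**Modeling.** Curvature is stronger than the strict concavity assumed by Wang et al. As in their theory, data are verifiable and interchangeable, and parties neither resell nor further train their rewards. Learning curves with an initial flat segment are not covered.
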